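# Free Material Optimization with Eigenfrequency Constraints: Local Solutions of the Low-Rank Dual and Mesh-Independent Ranks

Claude

*Autonomous unpublished manuscript*

**Keywords.** free material optimization, eigenfrequency constraints, semidefinite programming, low-rank factorization

**AMS subject classifications.** 74P05, 90C22, 90C26, 90C90

**Abstract**

This paper is concerned with the low-rank dual approach of Stingl, Kočvara and Leugering to discretized free material optimization with a lower bound $\hat\lambda$ on the smallest eigenvalue. Their exactness theorem requires global solutions of a nonconvex program, at a rank that is not known in advance. For strictly feasible problems we show that local solutions suffice. If the material matrices satisfy $E_i\succeq\varepsilon I$ with $\varepsilon>0$ and $\operatorname{Tr}E_i\le\overline\rho$, every local solution of the rank-$L$ problem is globally optimal once $L\ge C_\Omega(\hat\lambda\overline\rho/\varepsilon)^{d/2}$, on every conforming mesh of $\Omega\subset\mathbb R^d$. For the original model, in which $\varepsilon=0$, we give an algorithm that needs only KKT points of modified low-rank problems. With a sufficiently small constant step it converges linearly in objective value, and its rank is eventually at most the largest multiplicity of $\hat\lambda$ at an optimal design. Planar examples with general convex sets of materials and nodal loads show that, in this class, the rank bound is sharp up to a constant and no mesh-independent bound exists for $\varepsilon=0$.

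## 1 Introduction

In free material optimization (FMO) one designs an elastic body by choosing its stiffness tensor at every point [1]. A lower bound on the fundamental eigenfrequency protects the design against resonance. After discretization, this bound is a matrix inequality whose order is the number of degrees of freedom, which makes the problem expensive for general semidefinite solvers.

Stingl, Kočvara and Leugering [20] proposed to pass to the dual and, following Burer and Monteiro [4], to write its matrix variable as $YY^\top$, where $Y$ has $L$ columns. By their Theorem 5.3, for some $L\le R_0$ every *global* solution of the factorized problem solves the dual. Here $R_0$ is the multiplicity of the critical eigenvalue at an optimal design. The convergence theorem for their algorithm rests on this result. However, the factorized problem is nonconvex and is solved by a local method, and $R_0$ is unknown and might grow as the mesh is refined. The authors observed that local solutions were usually global and that the rank remained small.

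The general theory developed since then does not explain these observations. For a semidefinite program with $m$ constraints, spurious local optima are absent when $L$ is of order $\sqrt m$, for generic data and under regularity assumptions [3, 5]. In general one can neither lower this order [21] nor dispense with genericity [18]. In FMO, $m$ is proportional to the number of finite elements. Dimension-free thresholds are known for programs with unit diagonal whose cost matrix has bounded rank-width [23] or is positive semidefinite of low rank [22]. Our problem belongs to neither class.

We prove the following, assuming throughout that the design problem is strictly feasible.

- Every local solution of the factorized problem is global if $L$ is at least the largest number of nonpositive eigenvalues that the constraint matrix can have. No genericity, uniqueness of multipliers or strict complementarity is required. If the materials are bounded below by $\varepsilon I$ with $\varepsilon>0$, a common regularization [11], this threshold has a bound independent of the mesh and the load (Theorem 4.1).
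- For $\varepsilon>0$, after a barrier term of order $L$ is added, every KKT point is global and each of its multipliers is a feasible design with a known error bound (Theorem 4.4).
- For the model of [20], where $\varepsilon=0$, we apply these results to contracted sets of materials. This gives a version of the theorem of [20] for local solutions (Theorem 5.1). It also gives a convergent algorithm that needs no global solver and, for small steps, eventually works at rank at most $R_0$ if the optimal design is unique (Theorem 6.2).
- For planar clamped bodies and general convex sets of materials, the rank bound is sharp up to a constant, and the assumption $\varepsilon>0$ cannot be dropped from it (Theorem 7.1).

The closest precedent for Theorem 4.1 is Theorem 3.1 of Wang and Xia [22], which combines an eigenvalue count with the rank-deficiency argument of [13]. That proof uses a smooth feasible set and unique multipliers, and neither is available here. Spectral bounds that force a stationary map to omit a direction also occur in the work of Karpukhin and Stern on harmonic maps [14]. The contraction of the feasible set is borrowed from Doikov and Nesterov [8]. Other low-rank methods converge linearly under strict complementarity [7, 16], and on the spectrahedron also without it [9]. Barrier and penalty methods that exploit low rank in truss design are studied in [10].

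Sections 2 and 3 introduce the problem and its dual. Section 4 contains the results on local solutions, and Section 5 extends them to degenerate materials. The algorithm is analyzed in Section 6. The examples are stated in Section 7 and verified in the appendix.

We write $\mathbb S^N$ for the symmetric matrices of order $N$, with $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\succeq$ for the semidefinite order. The number of nonpositive eigenvalues of $S\in\mathbb S^N$ is denoted by $\nu(S)$. It is the largest dimension of a subspace on which $S$ is negative semidefinite, so $S\succeq T$ implies $\nu(S)\le\nu(T)$. Numbers of statements and formulas in [20] refer to the preprint of October 2008.

## 2 The mathematical model

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain, clamped on a nonempty open part $\Gamma_0$ of its boundary. Put $\mathcal V=\{w\in H^1(\Omega)^d: w=0\text{ on }\Gamma_0\}$. The strain $e(w)$ is written as a vector of length $d'=d(d+1)/2$. In the plane, $e=(e_{11},e_{22},\sqrt2e_{12})^\top$.

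We partition $\Omega$ into elements $\Omega_1,\dots,\Omega_m$ and identify a finite element subspace of $\mathcal V$ with $\mathbb R^N$. A design is a tuple $E=(E_1,\dots,E_m)$ of matrices in $\mathbb S^{d'}$. Its stiffness and mass matrices are given by

$$
w^\top A(E)w=\sum_i\int_{\Omega_i}\langle E_ie(w),e(w)\rangle\,dx,\qquad
w^\top M(E)w=\sum_i\operatorname{Tr}(E_i)\int_{\Omega_i}|w|^2dx .
$$

The positive definite matrices of the forms $\int_\Omega|e(w)|^2$ and $\int_\Omega|w|^2$ are denoted by $A_0$ and $M_0$. We take all integrals to be exact. A quadrature rule with positive weights that reproduces $A_0$ and $M_0$ up to fixed factors would only change the constants in Lemma 4.3.

An *admissible set* is a nonempty compact convex set $\mathcal E$ of designs such that, for given $\varepsilon\ge0$ and $\overline\rho>0$,

$$
E_i\succeq\varepsilon I,\qquad \operatorname{Tr}E_i\le\overline\rho\qquad(E\in\mathcal E,\ i=1,\dots,m).
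$$

The standard example is

$$
\mathcal E_\varepsilon=\Big\{E:\ E_i\succeq\varepsilon I,\ \ \underline\rho\le\operatorname{Tr}E_i\le\overline\rho,\ \ \sum_i|\Omega_i|\operatorname{Tr}E_i=V\Big\},
$$

and $\mathcal E_0$ is the set used in [20]. Given $\hat\lambda>0$, put $S(E)=A(E)-\hat\lambda M(E)$ and $\kappa=\hat\lambda\overline\rho$. Then

$$
S(E)\succeq A(E)-\kappa M_0\succeq\varepsilon A_0-\kappa M_0\qquad(E\in\mathcal E).\tag{1}
$$

For a load $f\in\mathbb R^N$, the compliance $c(E)=\sup_u\{2f^\top u-u^\top A(E)u\}$ is nonnegative, convex and lower semicontinuous. The design problem is

$$
c^*=\min\{c(E):\ E\in\mathcal E,\ S(E)\succeq0\}.\tag{2}
$$

As in the derivation of the low-rank problem in [20], we assume Slater's condition.

**Assumption 2.1.** *There is $\tilde E\in\mathcal E$ with $S(\tilde E)\succ0$.*

In particular $A(\tilde E)\succ0$, so $c^*$ is finite and attained.

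## 3 The low-rank dual

Define

$$
\mathcal L(E,u,W)=2f^\top u-u^\top A(E)u-\langle S(E),W\rangle,\qquad D(u,W)=\min_{E\in\mathcal E}\mathcal L(E,u,W).
$$

The dual of (2) is

$$
\max\{D(u,W):\ u\in\mathbb R^N,\ W\succeq0\}.\tag{3}
$$

Its value is $c^*$ by the minimax theorem [19]. The maximum is attained because $D\le\mathcal L(\tilde E,\cdot,\cdot)$. The low-rank problem is

$$
\max\{D(u,YY^\top):\ u\in\mathbb R^N,\ Y\in\mathbb R^{N\times L}\}.\tag{4}
$$

We call $E\in\mathcal E$ *active* at $(u,Y)$ if it minimizes $\mathcal L(\cdot,u,YY^\top)$. A *multiplier* is an active design for which the gradient of $\mathcal L(E,u,YY^\top)$ in $(u,Y)$ vanishes, that is,

$$
A(E)u=f,\qquad S(E)Y=0 .
$$

A point that has a multiplier is a *KKT point*. If a smooth function of $(u,Y)$ is added to the objective, its gradient is included in this definition.

For $\mathcal E=\mathcal E_\varepsilon$, problem (4) can be written as a smooth program with small matrix constraints. Define $H_i(u,Y)\in\mathbb S^{d'}$ by the identity $u^\top A(E)u+\langle S(E),YY^\top\rangle=\sum_i\langle E_i,H_i\rangle$, and consider

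$$
\begin{aligned}
&\max_{u,\,Y,\,\alpha,\ \beta^l,\beta^u\ge0}\ 2f^\top u-\alpha V+\underline\rho\sum_i\beta^l_i-\overline\rho\sum_i\beta^u_i-\varepsilon\sum_i\operatorname{Tr}g_i\\
&\text{subject to}\quad g_i:=H_i(u,Y)-(\alpha|\Omega_i|-\beta^l_i+\beta^u_i)I\preceq0,\qquad i=1,\dots,m .
\end{aligned}\tag{5}
$$

For $\varepsilon=0$ this is problem (30) of [20]. We leave $\alpha$ free and take the signs of $\beta^l,\beta^u$ from the Lagrangian (26) of that paper.

**Lemma 3.1.** *Let $\mathcal E=\mathcal E_\varepsilon$. Every local solution of (5) yields a local solution of (4). Every KKT point of (5), with matrix multipliers $E_i'$, yields a KKT point of (4) with multiplier $E_i=\varepsilon I+E_i'$. Both statements persist if the same $C^1$ function of $(u,Y)$ is added to the two objectives.*

*Proof.* For fixed $(u,Y)$, problem (5) is a linear program in $(\alpha,\beta)$ with right-hand sides $\lambda_{\max}(H_i)$. Its dual is the minimization that defines $D$, written in the variables $\operatorname{Tr}(E_i-\varepsilon I)$. Hence its value is $D(u,YY^\top)$.

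At a local solution of (5), the pair $(\alpha,\beta)$ solves this linear program. By Hoffman's error bound [12], the solution set depends Lipschitz continuously on the right-hand sides. Every nearby $(u,Y)$ therefore has an optimal pair close to $(\alpha,\beta)$, which proves the first assertion.

With $E_i=\varepsilon I+E_i'$, the Lagrangian of (5) is

$$
\mathcal L(E,u,YY^\top)+\alpha\Big(\sum_i|\Omega_i|\operatorname{Tr}E_i-V\Big)+\sum_i\beta_i^l(\underline\rho-\operatorname{Tr}E_i)+\sum_i\beta_i^u(\operatorname{Tr}E_i-\overline\rho).
$$

The KKT conditions in $(\alpha,\beta)$ give $E\in\mathcal E_\varepsilon$. By complementarity, the objective of (5) equals $\mathcal L(E,u,YY^\top)$. Since this objective is at most $D(u,YY^\top)$, the design $E$ is active. Stationarity in $(u,Y)$ is the remaining condition. An added function of $(u,Y)$ affects none of these arguments. □

## 4 Local and global solutions

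The following theorem removes the need for a global solver.

**Theorem 4.1.** *Let $\mathcal E$ be admissible and put $R=\max_{E\in\mathcal E}\nu(S(E))$.*

*a) If $L\ge R$ and $(u,Y)$ is a local solution of (4), then $(u,YY^\top)$ solves (3), and at least one multiplier of $(u,Y)$ solves (2).*

*b) If $\varepsilon>0$, then*

$$
R\le\nu(\varepsilon A_0-\kappa M_0)\le C_\Omega\big(\hat\lambda\overline\rho/\varepsilon\big)^{d/2},
$$

*where $C_\Omega$ depends only on $\Omega$ and $\Gamma_0$. For $d=2$ and $\Gamma_0=\partial\Omega$ one can take $C_\Omega=2|\Omega|/\pi$.*

The proof uses two lemmas.

**Lemma 4.2.** *Let $\ell(E,x,t)$ be affine in $E$ and $C^1$ in $(x,t)\in\mathbb R^n\times\mathbb R$ near $(\bar x,0)$. Suppose that $(\bar x,0)$ is a local maximizer of $\min_{E\in\mathcal E}\ell(E,x,t)$ subject to $t\ge0$. Then some minimizer $E$ of $\ell(\cdot,\bar x,0)$ satisfies $\nabla_x\ell(E,\bar x,0)=0$ and $\partial_t\ell(E,\bar x,0)\le0$.*

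*Proof.* The set $\mathcal A$ of minimizers is compact and convex. Danskin's formula for directional derivatives [2] gives

$$
\min_{E\in\mathcal A}\{\nabla_x\ell(E,\bar x,0)^\top h+\partial_t\ell(E,\bar x,0)\}\le0\qquad\text{for all }h\in\mathbb R^n .
$$

By the minimax theorem, a single $E\in\mathcal A$ satisfies this inequality for all $h$. That $E$ has the required properties. □

**Lemma 4.3.** *For all $s>0$ and all finite element subspaces of $\mathcal V$, we have $\nu(A_0-sM_0)\le C_\Omega s^{d/2}$, with $C_\Omega$ as in Theorem 4.1.*

*Proof.* Let $U\subset\mathcal V$ be a subspace on which $\|e(w)\|^2\le s\|w\|^2$, with $L^2$ norms. Choose a cube $Q\supset\overline\Omega$ and a bounded linear extension $w\mapsto\tilde w\in H_0^1(Q)^d$. Korn's inequality on $\mathcal V$ gives

$$
\|\nabla\tilde w\|^2\le C\|e(w)\|^2\le Cs\|\tilde w\|^2\qquad(w\in U).
$$

By the min-max principle, $\dim U$ is at most $d$ times the number of Dirichlet eigenvalues of the Laplacian on $Q$ that do not exceed $Cs$. This number is at most a constant times $s^{d/2}$.

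For a clamped planar body no extension is needed, and $\|\nabla w\|^2\le2\|e(w)\|^2$. The $k$-th Dirichlet eigenvalue of $\Omega$ is at least $2\pi k/|\Omega|$ by the Li–Yau inequality [15]. Hence $\dim U\le2\cdot2s|\Omega|/(2\pi)$. □

*Proof of Theorem 4.1.* Part b) follows from (1) and Lemma 4.3.

For a), let $r=\operatorname{rank}Y$. After an orthogonal transformation of the columns, $Y=[Y_1,0]$ with $Y_1\in\mathbb R^{N\times r}$. Let $\mathcal K$ be the compact convex set of multipliers of $(u,Y)$.

Take any $Z\succeq0$ of rank at most $L-r$ and write $Z=BB^\top$ with $B\in\mathbb R^{N\times(L-r)}$. The factor $[Y_1',\sqrt t\,B]$ is close to $Y$ when $Y_1'$ is close to $Y_1$ and $t\ge0$ is small. Lemma 4.2 therefore applies to $\mathcal L(E,u',Y_1'Y_1'^\top+tZ)$ with $x=(u',Y_1')$. It shows that

$$
\text{for each such }Z\text{ there is }E\in\mathcal K\text{ with }\langle S(E),Z\rangle\ge0.\tag{6}
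$$

In particular, $\mathcal K$ is nonempty.

The design in (6) depends on $Z$, and we need one that serves for all $Z$. Let $(\hat E,\hat Z)$ be a saddle point of $\langle S(E),Z\rangle$, maximized over $E\in\mathcal K$ and minimized over $\{Z\succeq0:\operatorname{Tr}Z=1\}$. The saddle value is $\sigma=\lambda_{\min}(S(\hat E))$, and the range of $\hat Z$ lies in the corresponding eigenspace.

Suppose that $\sigma<0$. Since $S(\hat E)Y=0$, the matrix $S(\hat E)$ has at least $r$ zero eigenvalues, and hence at most $R-r$ negative ones. Thus $\operatorname{rank}\hat Z\le L-r$. But $\langle S(E),\hat Z\rangle\le\sigma<0$ for all $E\in\mathcal K$, which contradicts (6).

Consequently $\hat E$ is feasible for (2). Moreover $D(u,YY^\top)=\mathcal L(\hat E,u,YY^\top)=c(\hat E)$, so both points are optimal by weak duality. □

A nonlinear programming code normally returns a KKT point with one multiplier, and this need not be the multiplier $\hat E$ found above. A barrier term of order $L$ resolves both difficulties. For $F\in\mathbb R^{N\times L}$ and $\mu>0$, consider

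$$
\max\{D(u,YY^\top)+\mu\log\det(F^\top YY^\top F):\ \det(F^\top Y)\ne0\}.\tag{7}
$$

For $L=0$ the barrier term is omitted.

**Theorem 4.4.** *Suppose that $F$ has rank $L$ and that $S(E)$ is positive definite on $\ker F^\top$ for every $E\in\mathcal E$. Then (7) has a solution, and its KKT points are exactly its global solutions. For every KKT point $(u,Y)$ and each of its multipliers $E$,*

$$
S(E)\succ0,\qquad c(E)-D(u,YY^\top)=\mu L .
$$

*In particular, $c(E)\le c^*+\mu L$.*

*Proof.* The bound $D\le\mathcal L(\tilde E,\cdot,\cdot)$ shows that the superlevel sets of the objective are compact, so a solution exists. Every solution is a KKT point by Lemma 4.2.

Conversely, let $E$ be a multiplier of $(u,Y)$, and put $C=F^\top YY^\top F$. Stationarity means that

$$
A(E)u=f,\qquad S(E)Y=\mu F(Y^\top F)^{-1}=\mu FC^{-1}F^\top Y .
$$

Since $F^\top Y$ is invertible, every $w\in\mathbb R^N$ can be written as $w=Ya+z$ with $F^\top z=0$. We have $z^\top S(E)Y=0$ and $Y^\top S(E)Y=\mu I$. Therefore

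$$
w^\top S(E)w=z^\top S(E)z+\mu|a|^2=z^\top S(E)z+\mu\,w^\top FC^{-1}F^\top w .
$$

It follows that $S(E)\succ0$ and $S(E)\succeq\mu FC^{-1}F^\top$. As $E$ is active, $D(u,YY^\top)=c(E)-\mu L$.

For any other feasible $(u',Y')$, with $C'=F^\top Y'Y'^\top F$, we obtain

$$
\begin{aligned}
D(u',Y'Y'^\top)+\mu\log\det C'&\le c(E)-\mu\operatorname{Tr}(C^{-1}C')+\mu\log\det C'\\
&\le c(E)-\mu L+\mu\log\det C ,
\end{aligned}
$$

by concavity of $\log\det$. The right-hand side is the objective value at $(u,Y)$. □

**Remark 4.5.** Suppose that $S(E)\succeq T$ for all $E\in\mathcal E$. Then the hypothesis of Theorem 4.4 holds with $L=\nu(T)$, if the columns of $F$ span the eigenspaces of $T$ for its nonpositive eigenvalues. For $\varepsilon>0$ one can take $T=\varepsilon A_0-\kappa M_0$, and $L$ then obeys the bound of Theorem 4.1 b).

The proof of Theorem 4.4 uses only that $A$ and $S$ are affine and that some design makes both positive definite. We may therefore replace $S$ by $S+\tau M_0$.

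## 5 Degenerate materials

From now on $\varepsilon=0$ is allowed, and in that case $R$ need not be small. We reduce it by contracting $\mathcal E$ towards a design $\bar E\in\mathcal E$. For $\theta\in(0,1)$, the set $\mathcal E'=(1-\theta)\bar E+\theta\mathcal E\subset\mathcal E$ is admissible. Its low-rank dual is

$$
\max_{u,Y}\ (1-\theta)\mathcal L(\bar E,u,YY^\top)+\theta D(u,YY^\top).\tag{8}
$$

Up to scaling, this is (4) with an explicit quadratic term added. For $\mathcal E=\mathcal E_0$ it can be solved in the form (5), with unchanged constraints.

**Theorem 5.1.** *Let $\bar E$ be feasible for (2) with $c(\bar E)<\infty$, and let*

$$
L\ge\nu\big((1-\theta)S(\bar E)-\theta\kappa M_0\big).\tag{9}
$$

*Then every local solution $(u,Y)$ of (8) has a multiplier $E\in\mathcal E'$ that is feasible for (2), such that*

$$
c(E)-c^*\le(1-\theta)\big(c(\bar E)-c^*\big),\qquad c^*-D(u,YY^\top)\le\frac{1-\theta}{\theta}\big(c(\bar E)-c^*\big).
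$$

*In particular:*

*a) If $\bar E$ solves (2), $L\ge R_0:=\dim\ker S(\bar E)$ and $\theta$ is sufficiently small, then every local solution of (8) yields a solution of (3).*

*b) If $\bar E_i\succeq\varepsilon_0I$ for all $i$ with $\varepsilon_0>0$, and $t=1-\theta\le1/2$, then $L\ge C_\Omega(\kappa/(t\varepsilon_0))^{d/2}$ implies (9), and both errors are at most $2t\,c(\bar E)$.*

*Proof.* The design $(1-\theta)\bar E+\theta\tilde E$ satisfies Assumption 2.1 for $\mathcal E'$. By (1), the matrix in (9) is a lower bound for $S$ on $\mathcal E'$. Theorem 4.1 thus gives a multiplier $E$ that is optimal over $\mathcal E'$, and the objective of (8) at $(u,Y)$ equals $c(E)$.

If $E^*$ solves (2), then $(1-\theta)\bar E+\theta E^*$ is feasible and lies in $\mathcal E'$. By convexity,

$$
c^*\le c(E)\le(1-\theta)c(\bar E)+\theta c^* .
$$

Since $\mathcal L(\bar E,u,YY^\top)\le c(\bar E)$, we also have $c^*\le(1-\theta)c(\bar E)+\theta D(u,YY^\top)$. These are the two estimates.

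In a), the positive eigenvalues of $S(\bar E)$ remain positive under a small perturbation, so (9) holds. In b), the matrix in (9) is bounded below by $t\varepsilon_0A_0-\kappa M_0$, and Lemma 4.3 applies. □

Part a) contains the bound $L\le R_0$ of [20], but it presupposes an optimal design. Part b) gives an error of order $L^{-2/d}$ at every local solution, from any feasible positive definite design. We now iterate the contraction, so that no knowledge of a solution is needed.

## 6 The algorithm

The starting design need not satisfy the eigenfrequency constraint. For $\mathcal E_0$ one may always use $E^0_i=\frac{V}{d'|\Omega|}I$ and $\tau_0=\kappa$. If $E^0$ is feasible, one may use $\tau_0=0$.

**Algorithm 6.1.**

*Input:* $E^0\in\mathcal E$ with $E_i^0\succeq\varepsilon_0I$ and $\varepsilon_0>0$; a number $\tau_0\ge0$ with $S(E^0)+\tau_0M_0\succeq0$; steps $\theta_k\in(0,1)$. Put $q_0=1$ and $k=0$.

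1. Set $q_{k+1}=(1-\theta_k)q_k$, $\tau_{k+1}=q_{k+1}\tau_0$ and
$$T_k=(1-\theta_k)\big(S(E^k)+\tau_kM_0\big)-\theta_k\kappa M_0 .$$
2. Set $L_k=\nu(T_k)$ and $\mu_k=2^{-k-1}q_{k+1}/(L_k+1)$. Choose $F_k$ from $T_k$ as in Remark 4.5.
3. Consider (7) with the data $F_k,\mu_k$, with $\mathcal E$ replaced by $(1-\theta_k)E^k+\theta_k\mathcal E$, and with $S$ replaced by $S+\tau_{k+1}M_0$. Find any KKT point $(u^{k+1},Y^{k+1})$ and any of its multipliers $E^{k+1}$.
4. Increase $k$ by one and return to step 1.

Let $(u^*,W^*)$ be a solution of (3), and put

$$
C_0=c(E^0)+1,\qquad m^*=\langle M_0,W^*\rangle,\qquad \overline R_0=\max\{\dim\ker S(E^*):E^*\text{ solves (2)}\}.
$$

If the optimal design is unique, $\overline R_0$ is the number $R_0$ of [20].

**Theorem 6.2.** *For every admissible set, including $\mathcal E_0$, Algorithm 6.1 is well defined. Whichever KKT points and multipliers are chosen, the following hold.*

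*a) For all $k$, we have $S(E^k)+\tau_kM_0\succeq0$ and $-\tau_km^*\le c(E^k)-c^*\le C_0q_k$.*

*b) For $k\ge1$,*

$$
0\le c^*-D\big(u^k,Y^k(Y^k)^\top\big)\le(C_0+1+\tau_0m^*)\,q_k/\theta_{k-1}.
$$

*c) For all $k$, we have $L_k\le C_\Omega\big(\kappa/(\varepsilon_0q_{k+1})\big)^{d/2}$.*

*d) If $q_k\to0$, every cluster point of $(E^k)$ solves (2). There is $\theta^*>0$, depending only on problem (2), such that if also $\limsup\theta_k<\theta^*$, then $L_k\le\overline R_0$ for all sufficiently large $k$.*

*Proof.* Suppose that $S(E^k)+\tau_kM_0\succeq0$. For $E=(1-\theta_k)E^k+\theta_kE'$ with $E'\in\mathcal E$,

$$
S(E)+\tau_{k+1}M_0=(1-\theta_k)\big(S(E^k)+\tau_kM_0\big)+\theta_kS(E')\succeq T_k .
$$

For $E'=\tilde E$, both this matrix and $A(E)$ are positive definite. So Theorem 4.4 applies in step 3. A KKT point exists, and $S(E^{k+1})+\tau_{k+1}M_0\succ0$. This proves by induction that the algorithm is well defined.

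a) If $E'$ solves (2), the design $E$ above is feasible for the subproblem. Writing $e_k=c(E^k)-c^*$, we get from Theorem 4.4 and convexity

$$
e_{k+1}\le(1-\theta_k)e_k+\mu_kL_k,\qquad\text{hence}\qquad\frac{e_{k+1}}{q_{k+1}}\le\frac{e_k}{q_k}+2^{-k-1}.
$$

Summation gives $e_k\le C_0q_k$. The lower bound follows from

$$
c^*=D(u^*,W^*)\le\mathcal L(E^k,u^*,W^*)\le c(E^k)+\tau_km^* .
$$

b) Put $u=u^{k+1}$ and $W=Y^{k+1}(Y^{k+1})^\top$. The gap identity of Theorem 4.4 reads

$$
c(E^{k+1})-\mu_kL_k=(1-\theta_k)\big[\mathcal L(E^k,u,W)-\tau_k\langle M_0,W\rangle\big]+\theta_kD(u,W).
$$

The bracket is at most $c(E^k)$. Together with a), this gives

$$
\theta_k\big(c^*-D(u,W)\big)\le(1-\theta_k)e_k-e_{k+1}+\mu_kL_k\le(C_0+\tau_0m^*+1)\,q_{k+1}.
$$

c) By induction, $E_i^k\succeq q_k\varepsilon_0I$. Hence $T_k\succeq q_{k+1}\varepsilon_0A_0-\kappa M_0$, and Lemma 4.3 applies.

d) The first assertion follows from a) and the lower semicontinuity of $c$. For the second we may assume $\overline R_0<N$. Let $\sigma(E)$ be the $(\overline R_0+1)$-st smallest eigenvalue of $S(E)$ relative to $M_0$. This function is continuous and is positive on the compact solution set of (2). Let $\gamma>0$ be its minimum there, and put $\theta^*=\gamma/(\gamma+\kappa)$.

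Since all cluster points are solutions, $\liminf\sigma(E^k)\ge\gamma$. The corresponding eigenvalue of $T_k$ is at least $(1-\theta_k)\sigma(E^k)-\theta_k\kappa$. It is therefore positive for large $k$. □

**Remark 6.3.** A constant step $\theta$ gives $q_k=(1-\theta)^k$. If $f$ discretizes a fixed bounded functional on $\mathcal V$ and $\varepsilon_0$ is fixed, then $C_0$ is bounded independently of the mesh. If moreover $\tau_0=0$, all iterates are feasible, and accuracy $\delta$ is reached in $O(\log(1/\delta))$ steps at ranks $O(\delta^{-d/2})$, uniformly in the mesh.

The threshold $\theta^*$ may depend on the mesh, but it need not be known. The choice $\theta_k=(k+2)^{-1/2}$ gives $q_k=O(e^{-2\sqrt k})$ and always satisfies the hypotheses of d).

**Remark 6.4.** The algorithm of [20] terminates finitely if it is supplied with global solutions. Algorithm 6.1 requires only KKT points and converges in the limit. Its early ranks may exceed $\overline R_0$. Theorem 6.2 counts exactly computed KKT points and does not bound the arithmetic cost of finding them.

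## 7 Examples

We finally show that Theorem 4.1 b) cannot be improved in the generality in which it is stated, even if global solutions of (4) are available.

**Theorem 7.1.** *Let $d=2$ and $\Gamma_0=\partial\Omega$, and use bilinear elements on a uniform square grid.*

*a) For every $r\ge1$ there are a polygonal domain, a grid, a number $\hat\lambda$, a load vector and an admissible polytope with $\varepsilon=1/2$ and $\overline\rho=7$, such that Assumption 2.1 holds and every solution of (3) satisfies*

$$
\operatorname{rank}W\ge r\ge10^{-4}\,|\Omega|\,\hat\lambda\overline\rho/\varepsilon .
$$

*b) On the unit square with an $n\times n$ grid, $n\ge4$ even, there are $\hat\lambda\le6$, a load vector and an admissible polytope with $\varepsilon=0$ and $\overline\rho=3$, such that Assumption 2.1 holds and every solution of (3) satisfies $\operatorname{rank}W\ge n-1$.*

The proof is given in the appendix. In a), the necessary rank is within a constant factor of the sufficient rank $(2/\pi)|\Omega|\hat\lambda\overline\rho/\varepsilon$. In b), it is of order $\sqrt m$, the order of the general rank bound of Pataki [17].

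The examples use nodal loads in the interior, and polytopes that are not of the form $\mathcal E_\varepsilon$. We do not know whether the same lower bounds hold for $\mathcal E_\varepsilon$ itself.

## A Appendix

The construction is in the spirit of the stable multiple eigenvalues of Colin de Verdière [6]. We produce two families of eigenmodes whose pairwise couplings can be varied independently. Recall that $A$ and $S$ are linear in $E$.

**Lemma A.1.** *Let $A(E^\circ)\succ0$ and $S(E^\circ)\succeq0$. Let $\ker S(E^\circ)$ have dimension $2r$ and linear coordinates $(\xi,\eta)\in\mathbb R^r\times\mathbb R^r$. Suppose that tuples $\Delta_0$, $\Delta_{jk}$ $(1\le j,k\le r)$ and a vector $u$ have the following properties.*

1. *On the kernel, $w^\top S(\Delta_{jk})w$ is a nonzero multiple of $\xi_j\eta_k$.*
2. *$S(\Delta_0)$ is positive definite on the kernel.*
3. *The matrix $G=(u^\top A(\Delta_{jk})u)_{j,k}$ is diagonal and nonsingular.*

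*Put $f=A(E^\circ)u$. Then every neighborhood of $E^\circ$ in the span of $E^\circ$, $\Delta_0$ and the $\Delta_{jk}$ contains a polytope $\mathcal E$ for which Assumption 2.1 holds and all solutions of (3) have $\operatorname{rank}W\ge r$.*

*Proof.* Rescale the $\Delta_{jk}$ so that the multiples in 1 equal one. This preserves 3. Let $B$ be the basis matrix of the kernel for the given coordinates. Then $\langle S(\Delta_{jk}),BXB^\top\rangle=X_{j,r+k}$ for $X\in\mathbb S^{2r}$. Define

$$
W^\circ=B\begin{pmatrix}I&-G\\-G&G^2\end{pmatrix}B^\top\succeq0,\qquad \ell(E)=u^\top A(E)u+\langle S(E),W^\circ\rangle .
$$

We have $\ell(\Delta_{jk})=0$ and $\ell(E^\circ)>0$. Subtracting a multiple of $E^\circ$ from $\Delta_0$ preserves 2, so we may assume $\ell(\Delta_0)=0$. For small $\delta>0$ let

$$
\mathcal E=\Big\{E^\circ+t_0\Delta_0+\sum_{j,k}t_{jk}\Delta_{jk}:\ |t_0|\le\delta,\ |t_{jk}|\le\delta\Big\}.
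$$

By 2 and a Schur complement, $S(E^\circ+t\Delta_0)\succ0$ for small $t>0$. The function $\mathcal L(\cdot,u,W^\circ)$ is constant on $\mathcal E$, with value $c(E^\circ)$. Hence $E^\circ$ solves (2).

Any solution $(u',W)$ of (3) forms a saddle point with $E^\circ$. Thus $u'=u$ and $W=BXB^\top$ for some $X$, and $E^\circ$ minimizes the affine function $\mathcal L(\cdot,u,W)$ on $\mathcal E$. As $E^\circ$ is the center of $\mathcal E$, this function is constant. It follows that $X_{j,r+k}=-G_{jk}$, and so $\operatorname{rank}W\ge\operatorname{rank}G=r$. □

Let $J\in\mathbb S^3$ have ones in positions $(1,2)$ and $(2,1)$ and zeros elsewhere. If $\Delta$ equals $J$ on one square $K$ and vanishes on the others, then $S(\Delta)=A(\Delta)$ and

$$
w^\top A(\Delta)w=2|K|\ \overline{\partial_1w_1}\ \overline{\partial_2w_2}.\tag{10}
$$

The bars denote means over $K$. The integral factors because, on $K$, $\partial_1w_1$ depends only on $x_2$ and $\partial_2w_2$ only on $x_1$.

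*Proof of Theorem 7.1 b).* Let $h=1/n$ and $r=n-1$, and let $I_1,\dots,I_n$ be the grid intervals. The piecewise linear interpolant $\chi$ of $\sin\pi x$ is the first discrete Dirichlet eigenfunction on $(0,1)$, and its eigenvalue $\omega$ is simple. Testing with the hat function centered at $1/2$ gives $\omega\le12$. Since $n$ is even, $\chi$ has nonzero slope on every $I_k$.

Take $E_i^\circ=\operatorname{diag}(1,1,0)$ and $\hat\lambda=\omega/2$. Then $A(E^\circ)\succ0$ and

$$
w^\top S(E^\circ)w=\int_\Omega(\partial_1w_1)^2+(\partial_2w_2)^2-\omega|w|^2\ \ge0 .
$$

The kernel consists of the fields $w=(\chi(x_1)g(x_2),\,\tilde g(x_1)\chi(x_2))$, where $g$ and $\tilde g$ are piecewise linear and vanish at $0$ and $1$. As coordinates we take the means $\xi_j$ of $g$ on $I_j$ and $\eta_k$ of $\tilde g$ on $I_k$, for $j,k\le r$. They are related to the nodal values by a nonsingular triangular matrix.

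Let $\Delta_{jk}$ equal $J$ on $I_k\times I_j$ and zero elsewhere. Property 1 follows from (10).

The map from the nodal values of $u_1$ to the means of $\partial_1u_1$ on these $r^2$ squares is a tensor product of two nonsingular triangular maps. The same holds for $u_2$ and $\partial_2u_2$. We can therefore prescribe both means to be one for $j=k$ and zero otherwise. This gives property 3.

Finally let $\Delta_0=(\mathbf 1_{x_1<h}+\mathbf 1_{x_2<h})E^\circ$. Since $\int_0^1(\chi'^2-\omega\chi^2)=0$, on the kernel we have

$$
w^\top S(\Delta_0)w=h\,\chi'(0+)^2\,(1-\omega h^2/3)\,\big(\|g\|^2+\|\tilde g\|^2\big).
$$

This is positive definite for $n\ge4$. All tuples in the span have zero third row and column. Those near $E^\circ$ are therefore positive semidefinite with trace at most $3$. Lemma A.1 completes the proof. □

*Proof of Theorem 7.1 a).* We use the unit grid and put $b=8r$ and $p=4b$.

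*The domain.* For $j=1,\dots,r$ let

$$
P_j=\{x\in\mathbb Z^2:|x_1|+|x_2-jp|\le b\}\ \cup\ \{(s,jp):s=0,1,\dots,(r+1)p\}.
$$

This is a diamond with a horizontal line attached. Let $P_j'$ be its mirror image under $x_1\leftrightarrow x_2$, and let $P$ be the union of all these sets. Let $\Omega$ be the interior of the union of the closed grid squares that have a vertex in $P$. It is a connected Lipschitz polygon with holes allowed, and its interior nodes are exactly the points of $P$. The sets $P_j$ and $P_k'$ meet only at $(kp,jp)$. Since $|P_j|\le(2b+1)^2+(r+1)p\le13b^2$, we have $|\Omega|\le4|P|\le104\,rb^2$.

*The material.* For a parameter $z\in[0,1]$ let $a=2+z/3$ and

$$
E_i^\circ=\begin{pmatrix}a&-1&0\\-1&a&0\\0&0&2\end{pmatrix},\qquad\hat\lambda=\frac{z}{2a+2}.
$$

Then $E_i^\circ\succeq I$ and $\operatorname{Tr}E_i^\circ=2a+2\le20/3$. For clamped fields, $\int\partial_2w_1\,\partial_1w_2=\int\partial_1w_1\,\partial_2w_2$. Hence $w^\top S(E^\circ)w$ is the sum of

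$$
s_z(w_1)=\int_\Omega a(\partial_1w_1)^2+(\partial_2w_1)^2-zw_1^2
$$

and the mirrored form in $w_2$.

The one-dimensional stiffness and mass stencils are $(-1,2,-1)$ and $(1,4,1)/6$. The matrix of $s_z$ therefore has the following entries.

| Pair of nodes | Entry |
|---|---|
| equal | $4$ |
| horizontal neighbors | $-(1+z/3)$ |
| vertical neighbors | $0$ |
| diagonal neighbors | $-(1/2+z/12)$ |

Because the vertical entry vanishes, the matrix splits into irreducible blocks of three kinds:

- the sets $\mathcal C_j=P_j\cup\{(kp,jp\pm1):1\le k\le r\}$, which are translates of one another;
- the diamonds of the sets $P_k'$;
- single nodes.

Each block of the last two kinds is a copy of a proper principal submatrix of the block on $\mathcal C_1$.

*The kernel.* The block on $\mathcal C_1$ is positive definite for $z=0$. The function $v=(1-2|x_1|/b)_+(1-2|x_2-p|/b)_+$ has all its nonzero nodal values in $\mathcal C_1$, and

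$$
s_z(v)=\big(12(a+1)/b^2-z\big)\|v\|^2\le0\qquad\text{for }z=40/b^2 .
$$

Fix the smallest $z>0$ at which this block is singular. Then $z\le40/b^2<1$.

By the Perron–Frobenius theorem, the block on $\mathcal C_j$ is positive semidefinite, its kernel is spanned by a positive vector $v_j$, and its proper principal submatrices are positive definite. Thus $S(E^\circ)\succeq0$. Its kernel consists of the fields $w=(\sum_j\xi_jv_j,\ \sum_k\eta_kv_k')$, where $v_k'$ is the mirror image of $v_k$.

*The perturbations.* Use local coordinates centered at $(kp,jp)$. Let $\Delta_{jk}$ equal $\sigma\sigma'J$ on the adjacent square in the quadrant with signs $(\sigma,\sigma')$, and zero elsewhere. The outer corner of that square is clamped. On it,

$$
\sigma\,\overline{\partial_1w_1}=\tfrac12\big[w_1(\sigma,0)-w_1(0,0)-w_1(0,\sigma')\big],
$$

and symmetrically for $\sigma'\,\overline{\partial_2w_2}$.

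Put $s=v_j(1,0)+v_j(-1,0)>0$. The kernel equations give $4v_j(0,0)=(1+z/3)s$ and $4v_j(0,\pm1)=(1/2+z/12)s$. For a kernel field, the displayed quantity is therefore independent of $\sigma'$, and its sum over $\sigma=\pm1$ is

$$
\xi_j\,s\,(6-5z)/48 .
$$

The same calculation applies to $w_2$. The sum of (10) over the four squares thus factors into a positive multiple of $\xi_j\eta_k$, which is property 1.

Let $u$ equal $(1,1)$ at the nodes $(jp,jp)$ and zero at all other nodes. The same formulas give $u^\top A(\Delta_{jk})u=2\delta_{jk}$, which is property 3.

Let $\Delta_0$ equal $\operatorname{diag}(1,-1,0)$ on the squares in $\{x_1\le0\}$, $\operatorname{diag}(-1,1,0)$ on those in $\{x_2\le0\}$, and zero elsewhere. These two parts of $\Omega$ are disjoint. A kernel field has $w_2=0$ on the first and $w_1=0$ on the second. Hence

$$
w^\top S(\Delta_0)w=\sum_j\xi_j^2\int_{x_1<0}(\partial_1v_j)^2+\sum_k\eta_k^2\int_{x_2<0}(\partial_2v_k')^2 ,
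$$

which is positive definite. This is property 2.

Lemma A.1 now gives a polytope that is admissible with $\varepsilon=1/2$ and $\overline\rho=7$, and that forces $\operatorname{rank}W\ge r$. Finally,

$$
|\Omega|\,\hat\lambda\overline\rho/\varepsilon\le104\,rb^2\cdot\frac{40}{6b^2}\cdot14<10^4\,r .\qquad\square
$$
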